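\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{\bf Optimal rates for fractional posteriors in generalized reduced-rank regression without boundedness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized reduced-rank regression relates $q$ responses from an exponential family to an $n\times p$ design $X$ through a coefficient matrix $B_0$ of low rank $r^*$. The known risk bound for the fractional posterior in this model needs a bounded variance function and grows with $\log(\|X\|_F\|B_0\|_F)$. We remove both restrictions. Let $d^*=r^*(\rank X+q)$. For every exponential family with its canonical link, and for probit, gamma and negative binomial regression, there is a proper prior whose posterior with power $\alpha\in[1/2,1]$ has R\'enyi risk of order at most $\frac{d^*}{nq}\{1+(1-\alpha)\log\frac{2enq}{d^*}\}$. This holds for every design and simultaneously for all $B_0$. For $\alpha$ equal or close to one it is the minimax rate, with no logarithmic factor. For an arbitrary increasing link and any fixed $\alpha\in(0,1]$ we obtain the rate $\frac{d^*}{nq}\log\frac{2enq}{d^*}$, and we show that for links that saturate no estimator can improve on it in the worst case. Exponential concentration and an oracle inequality under misspecification follow.
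\end{abstract}

\section{Introduction}

Reduced-rank regression explains several responses by a few linear combinations of the predictors \cite{anderson,izenman}. With Gaussian noise the problem is well understood. The squared prediction error of a rank-penalized estimator is of order $r^*(\rank X+q)$, whatever the design $X$ and however large the coefficient matrix $B_0$ \cite{bunea}. For binary, count or positive responses one uses a generalized linear model (GLM), and the guarantees then usually depend on bounds for the variance function, as in \cite{luo}.

Mai \cite{mai} studied this model through the fractional posterior, in which the likelihood is raised to a power $\alpha\in(0,1)$ \cite{bpy,ar}. The prior there is the spectral Student prior of \cite{dalalyan}. The main result, Theorem 1 of \cite{mai}, assumes that the cumulant function $b$ satisfies $b''\le C_U$ on $\R$, and states that
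\begin{equation}\label{eq_mai}
\E\int D_\alpha(P_B,P_{B_0})\,\pi_{n,\alpha}(\dd B)
\le\frac{1+\alpha}{1-\alpha}\,\frac{2C_Ur^*(p+q+2)}{nq}
\log\Big(1+\frac{\|X\|_F\|B_0\|_F\sqrt{pq}}{\sqrt{4ar^*}}\Big),
\end{equation}
where $a$ is the dispersion parameter. The assumption excludes Poisson, gamma and negative binomial responses. The bound is not uniform over the matrices of a given rank, and it says nothing about the ordinary posterior. Its proof takes the natural parameter to be the linear predictor, which is the case of the canonical link.

Other Bayesian bounds for low-rank regression also carry logarithmic factors \cite{cbm,dalalyan}, including a recent one for mixed outcomes \cite{huang}. Khribch and Alquier \cite{khribch} remove such factors for fractional posteriors under a local condition on the prior. The best result we know that needs no boundedness is frequentist. Baraud and Chen \cite{bc} show that, in any one-parameter exponential family, a $\rho$-estimator based on $N$ observations has squared Hellinger risk $O\{(V/N)(1+\log_+(N/V))\}$ over a class of VC dimension $V$. Here $N=nq$, and $V$ is at most of order $d^*=r^*(\rank X+q)$.

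We prove three results. None of them restricts the variance function or the size of $B_0$, and the upper bounds hold for every design and adapt to the rank.
\begin{itemize}
\item For a class of links that contains all canonical links and all five examples of \cite{mai}, the logarithm enters the risk bound only with the weight $1-\alpha$. For $\alpha\ge 1-1/\log(e^2nq)$, including $\alpha=1$, the rate is $d^*/(nq)$ (Theorem \ref{thm_main}). This is smaller than the rate in \eqref{eq_mai} and than the rate given by \cite{bc}.
\item For every increasing link and every fixed $\alpha\in(0,1]$, the rate is at most $\frac{d^*}{nq}\log\frac{2enq}{d^*}$ (Theorem \ref{thm_any}).
\item In the worst case over designs, the first rate is minimax, and the second is minimax for links that saturate and ranks of at least three (Theorem \ref{thm_lower}). So whether a logarithm is needed depends on the link.
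\end{itemize}
These gains have a price: our priors are not the spectral Student prior, and they are defined by a variational principle rather than by a formula. Also, for $\alpha$ fixed below one, our bound keeps the factor $\log(2enq/d^*)$ even for canonical links.

The proofs do not use a prior mass condition. They rest on a way of turning tests into a prior (Lemma \ref{lem_prior}) and on an entropy bound for truncated polynomial maps (Lemma \ref{lem_entropy}). Several ideas are borrowed. The test statistic is that of $\rho$-estimation \cite{bbs,bb}, and the symmetrization with a negative quadratic term follows \cite{lrs}. The first-order argument for the prior resembles the classical one for capacity-achieving priors (see \cite{haussler}), and its input is an e-collection in the sense of \cite{grunwald}. The entropy bound uses tensor powers and the rank of a nearly diagonal Gram matrix, as in \cite{alon}. Covering numbers of polynomial images without truncation are studied in \cite{zk}. For logistic regression, sharp likelihood ratio bounds of the type in Lemma \ref{lem_lr} are given in \cite{cpz}.

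Section \ref{sc_model} describes the model and the prior. The results are stated in Section \ref{sc_main} and proved in Section \ref{sc_proofs}. Section \ref{sc_disc} lists what remains open.

\section{Model and method}\label{sc_model}
\subsection{Notations}
For laws $P,P'$ with densities $f,f'$ and $\alpha\in(0,1)$, let $D_\alpha(P,P')=\frac1{\alpha-1}\log\int f^\alpha f'^{1-\alpha}$ and $H^2(P,P')=\int(\sqrt f-\sqrt{f'})^2$. We write $KL$ for the Kullback--Leibler divergence and $d_{TV}$ for the total variation distance. From \cite{veh},
\begin{equation}\label{eq_div}
d_{TV}^2\le H^2\le D_{1/2}\le KL,\qquad D_\alpha\le\max\Big(1,\frac{\alpha}{1-\alpha}\Big)D_{1/2}.
\end{equation}
We put $\sigma(x)=\min(1,|x|)$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

\subsection{Model}
Let $p_\theta(y)=\exp\{y\theta-b(\theta)\}$ be an exponential family with respect to a $\sigma$-finite measure $\nu$ on $\R$ that is not a point mass. A known dispersion $a$ is covered by replacing $y$ and $b$ with $y/a$ and $b/a$. Let $\Theta$ be the interior of the natural parameter interval, and define the affinity
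\[
\rho(\theta,\theta')=\int\sqrt{p_\theta p_{\theta'}}\,\dd\nu
=\exp\Big\{b\Big(\frac{\theta+\theta'}2\Big)-\frac{b(\theta)+b(\theta')}2\Big\}.
\]
Let $g:J\to\Theta$ be continuous and strictly increasing on an interval $J$. For a link function $h$ one has $g=(h\circ b')^{-1}$, and the canonical link is $g(\eta)=\eta$.

The design $X\in\R^{n\times p}$ is fixed and has rank $k\ge1$. We number the $N=nq$ cells of an $n\times q$ matrix by $i=1,\dots,N$. The parameter set is $\cB=\{B\in\R^{p\times q}:XB\in J^{n\times q}\}$, which is all of $\R^{p\times q}$ when $J=\R$. Under $\PP_B$, the responses $Y_i$ are independent with densities $p_{\theta_i(B)}$, where $\theta_i(B)=g((XB)_i)$. The likelihood is $L_B=\prod_ip_{\theta_i(B)}(Y_i)$.

For $1\le s\le\min(k,q)$ let $\cB_s=\{B\in\cB:\rank(XB)\le s\}$, and put
\[
d_s=s(k+q),\qquad d(B)=\max\{1,\rank(XB)\}\,(k+q),\qquad
\Lambda_\alpha(d)=d\log\frac{2eN}{\alpha d}.
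\]
Note that $2s\le d_s\le\Lambda_1(d_s)\le2N$. For the true matrix $B_0$ we write $d^*=d(B_0)$. If $B_0$ has rank $r^*\ge1$, then $d^*\le r^*(\min(n,p)+q)$.

As in \cite{mai}, losses are normalized per response. Let $P_B$ be the law of $(I,Y_I)$, where $I$ is a uniformly chosen cell. With $\rho_i=\rho(\theta_i(B),\theta_i(B'))$, put
\[
\sH(B,B')=\sum_i(1-\rho_i),\qquad \sR(B,B')=-\sum_i\log\rho_i,\qquad
\bar D_{1/2}(B,B')=\frac2N\,\sR(B,B').
\]
Thus $\bar D_{1/2}$ is the average over cells of the R\'enyi divergence. We have $H^2(P_B,P_{B'})=2\sH/N$ and, by Jensen's inequality,
\begin{equation}\label{eq_joint}
D_{1/2}(P_B,P_{B'})=-2\log(1-\sH/N)\le\bar D_{1/2}(B,B').
\end{equation}

\subsection{Prior distribution and fractional posterior}\label{sc_prior}
For a prior $\pi$ on $\cB$ and $\alpha\in(0,1]$, the fractional posterior is $\pi_{n,\alpha}(\dd B)\propto L_B^\alpha\,\pi(\dd B)$.

We build the prior from statistics $G_B=G_B(Y)\ge1$ that measure the evidence against $B$, and from numbers $\Gamma(B)$ such that $\E_BG_B\le e^{\Gamma(B)}$. They are specified in Section \ref{sc_pf_main}. Define the following functions on the sample space:
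\[
\bar L=\sup_{B\in\cB}L_B\,e^{-18\Lambda_\alpha(d(B))},\qquad
v_B=e^{-\alpha\Gamma(B)/2}L_B^\alpha\,\bar L^{1-\alpha},\qquad
u_B=G_B^{\alpha/2}v_B .
\]
For a countably supported probability measure $\mu$ on $\cB$, let
\[
U_\mu=\int u_B\,\mu(\dd B),\qquad V_\mu=\int v_B\,\mu(\dd B),\qquad
\mathcal A(\mu)=\int\sqrt{U_\mu V_\mu}\,\dd\nu^{\otimes N}.
\]
Choose a $\mu$ that is almost stationary for the concave functional $\mathcal A$, in the sense that
\begin{equation}\label{eq_ekeland}
\mathcal A(\mu')\le\mathcal A(\mu)+\tfrac14\|\mu'-\mu\|_1\quad\text{for all such measures }\mu'.
\end{equation}
Lemma \ref{lem_prior} shows that one exists. Our prior is
\begin{equation}\label{eq_prior}
\pi(\dd B)\propto e^{-\alpha\Gamma(B)/2}\mu(\dd B).
\end{equation}
It is a probability measure. It depends on the family, the link, $X$, $q$ and $\alpha$, but not on the observed responses or on $B_0$.

\section{Main results}\label{sc_main}
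\subsection{Assumptions}\label{sc_assume}
We use a single assumption, and only for Theorem \ref{thm_main}. It asks that increments of $g$, once truncated, be comparable to those of a linear function.

\begin{assume}\label{as_link}
There is $\kappa\ge1$ with the following property. For every $\eta\in J$ and all $y,y'$ in the support of $\nu$, there is $\omega\ge0$ such that, for all $\eta'\in J$ and with $\zeta=(y-y')\{g(\eta')-g(\eta)\}$,
\[
\kappa^{-1}\sigma(\zeta)\le\sigma\big(\omega(\eta'-\eta)\big)
\le\kappa\Big\{\sigma(\zeta)+\sqrt{1-\rho(g(\eta),g(\eta'))}\Big\}.
\]
\end{assume}

\begin{proposition}\label{prop_examples}
Assumption \ref{as_link} holds
\begin{itemize}
\item[(a)] with $\kappa=1$ for the canonical link of every exponential family, and so for Gaussian, logistic and Poisson regression;
\item[(b)] with an absolute $\kappa$ for probit regression;
\item[(c)] for gamma and negative binomial regression with the log link, with $\kappa$ depending only on the known shape parameter.
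\end{itemize}
\end{proposition}

\subsection{Consistency results}\label{sc_cons}

\begin{theorem}\label{thm_main}
Let Assumption \ref{as_link} hold. For every design and every $\alpha\in(0,1]$, there is a prior such that, for all $B_0\in\cB$,
\[
\E_{B_0}\int D_{1/2}(P_B,P_{B_0})\,\pi_{n,\alpha}(\dd B)\le\frac K\alpha\,\varepsilon_n(B_0),
\qquad
\varepsilon_n(B_0)=\frac{d^*}{nq}\Big\{1+(1-\alpha)\log\frac{2enq}{\alpha d^*}\Big\}.
\]
The constant $K$ depends only on $\kappa$. In particular, one absolute constant serves for all exponential families with canonical link.
\end{theorem}

If $\alpha\ge1-1/\log(e^2nq)$, then $\alpha\ge1/2$ and $\alpha d^*\ge1$, so the braces are at most $2$. With \eqref{eq_div} this gives the following.

\begin{corollary}\label{cor_logfree}
In Theorem \ref{thm_main}, let $1-1/\log(e^2nq)\le\alpha\le1$. For every $B_0\in\cB$ of rank $r^*\ge1$,
\[
\E_{B_0}\int D_{1/2}(P_B,P_{B_0})\,\pi_{n,\alpha}(\dd B)\le4K\,\frac{r^*(\rank X+q)}{nq},
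\]
and the same bound holds for $H^2$ and $d_{TV}^2$.
\end{corollary}

The next theorem needs no assumption at all, and it controls the larger loss $\bar D_{1/2}$.

\begin{theorem}\label{thm_any}
For every exponential family, link and design, and every $\alpha\in(0,1]$, there is a prior such that, for all $B_0\in\cB$ and with $K=320$,
\[
\E_{B_0}\int\bar D_{1/2}(B,B_0)\,\pi_{n,\alpha}(\dd B)\le\frac K\alpha\,\varepsilon_n(B_0),
\qquad
\varepsilon_n(B_0)=\frac{d^*}{nq}\log\frac{2enq}{\alpha d^*}.
\]
\end{theorem}

\begin{remark}
By \eqref{eq_div} and \eqref{eq_joint}, for $\alpha<1$ each theorem bounds the risk on the left of \eqref{eq_mai}, for its own prior, by $K\varepsilon_n(B_0)/\min(\alpha,1-\alpha)$. The quantities $C_U$, $\|X\|_F$ and $\|B_0\|_F$ have disappeared, and $p$ is replaced by $\rank X\le n$. When the linear predictors are of constant order, $\|X\|_F\|B_0\|_F\ge\|XB_0\|_F\gtrsim\sqrt{nq}$. The logarithm in \eqref{eq_mai} is then already at least of order $\log(nq)$.
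\end{remark}

\begin{remark}
If the link is canonical and $b''\ge C_L>0$ on $J$, the formula for $\rho$ gives $\bar D_{1/2}(B,B_0)\ge C_L\|X(B-B_0)\|_F^2/(4nq)$. Theorem \ref{thm_any} then bounds the prediction error of a posterior draw and, by convexity, of the posterior mean of $XB$. No upper bound on $b''$ is needed.
\end{remark}

In the next two subsections, the prior, $K$ and $\varepsilon_n$ are those of either theorem. We write $\cD(B,B_0)$ for the loss in that theorem.

\subsection{Result in the misspecified case}\label{sc_mis}
Now let $Y$ have any law $Q\ll\nu^{\otimes N}$. Its entries may be dependent and need not belong to the exponential family. Let $P_Q$ be the law of $(I,Y_I)$.

\begin{corollary}\label{cor_mis}
We have
\[
\E_Q\int H^2(P_B,P_Q)\,\pi_{n,\alpha}(\dd B)\le\frac{4K}\alpha\inf_{\bar B\in\cB}
\Big\{\frac{KL(Q,\PP_{\bar B})}{nq}+\varepsilon_n(\bar B)\Big\}.
\]
\end{corollary}

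\subsection{Concentration results}\label{sc_conc}
The concentration theorem of \cite{mai} allows a failure probability of $2/(n\varepsilon_n)$, for the rate $\varepsilon_n$ of that paper. Here the tails are exponential.

\begin{corollary}\label{cor_conc}
Let $B_0\in\cB$ and $t>0$. With $\PP_{B_0}$-probability at least $1-e^{-t}$, we have
$\int\cD(B,B_0)\,\pi_{n,\alpha}(\dd B)\le\frac K\alpha\{\varepsilon_n(B_0)+\frac t{nq}\}$ and, for all $x>0$,
\[
\pi_{n,\alpha}\Big(\cD(B,B_0)>\frac K\alpha\Big\{\varepsilon_n(B_0)+\frac{t+x}{nq}\Big\}\Big)\le e^{-4x}.
\]
\end{corollary}

\subsection{Lower bounds}\label{sc_lower}
Let $J=\R$, $k\le\min(n,p)$ and $1\le r\le\min(k,q)$. Define
\[
\mathcal R=\sup_{\rank X=k}\ \inf_{\tilde B}\ \sup_{\rank B_0\le r}\E_{B_0}H^2(P_{\tilde B},P_{B_0}).
\]
The infimum is over all randomized estimators, which include posterior draws. Since $H^2\le D_{1/2}\le\bar D_{1/2}$, a lower bound on $\mathcal R$ applies to the losses of both theorems.

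\begin{theorem}\label{thm_lower}
There is $c>0$, depending only on the family and on $g$, such that:
\begin{itemize}
\item[(a)] $\mathcal R\ge c\,d_r/(nq)$;
\item[(b)] if $r\ge3$ and both limits $g(\pm\infty)$ belong to $\Theta$, then $\mathcal R\ge c\,\dfrac{d_r}{nq}\log\dfrac{2enq}{d_r}$.
\end{itemize}
\end{theorem}

Part (a) matches Corollary \ref{cor_logfree} and part (b) matches Theorem \ref{thm_any}. Part (b) applies to logistic regression in which labels are flipped with a known probability in $(0,1/2)$. It also applies to Gaussian responses with means $\tanh((XB)_i)$. So some condition on the link is needed in Theorem \ref{thm_main} even when $b''\equiv1$.

\section{Proofs}\label{sc_proofs}
The lemmas are collected in Section \ref{sc_lemmas}. All suprema over $B$ involve functions that are continuous on each set $\{B:d(B)=d_s\}$, so they are measurable.

\subsection{Proof for Section \ref{sc_assume}}

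\begin{proof}[\bf Proof of Proposition \ref{prop_examples}]
For (a), take $\omega=|y-y'|$.

In the other cases $J=\R$ and, as checked below, $|(\log g')'|\le A$ for a constant $A$. If $y=y'$, take $\omega=0$. Otherwise put $\Delta=\eta'-\eta$, $z=|y-y'|g'(\eta)$ and $\omega=\max(z,1)$. Then
\[
|\zeta|\ge e^{-A}z\,\sigma(\Delta)\quad\text{for all }\Delta,\qquad
|\zeta|\le e^Az|\Delta|\quad\text{for }|\Delta|\le1 .
\]
Since $\sigma(\omega\Delta)=1$ for $|\Delta|\ge1$, we get $\sigma(\zeta)\le e^A\sigma(\omega\Delta)$, which is the left inequality. Fix $z_0\in(0,1]$. If $z\ge z_0$, then $\sigma(\omega\Delta)=\sigma(\omega\sigma(\Delta))\le e^Az_0^{-1}\sigma(\zeta)$, which gives the right inequality. If $z<z_0$, then $\omega=1$, and it is enough to show that $1-\rho\ge c\,\sigma(\Delta)^2$.

\emph{Probit.} Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then $g'=\varphi/\{\Phi(1-\Phi)\}$ and $(\log g')'=-\eta-\varphi/\Phi+\varphi/(1-\Phi)$. By Mills' ratio, $g'\to\infty$ and $(\log g')'\to0$ as $|\eta|\to\infty$. So $A$ is finite, and the case $z<z_0$ does not occur for $z_0=\min(1,\inf g')>0$.

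\emph{Gamma with shape $m$.} Here $b(\theta)=-m\log(-\theta)$ and $g(\eta)=-me^{-\eta}$, so $A=1$ and $\rho=\cosh(\Delta/2)^{-m}$. Use $1-\cosh(x)^{-m}\ge c_m\sigma(x)^2$.

\emph{Negative binomial with shape $m$.} Here $b(\theta)=-m\log(1-e^\theta)$ and $g(\eta)=\eta-\log(m+e^\eta)$, so $g'=m/(m+e^\eta)$ and $A=1$. Take $z_0=1/2$. As $|y-y'|\ge1$, the case $z<z_0$ forces $\eta>\log m$. Define $w(\eta)$ by $\tanh w=e^{g(\eta)/2}$. Then $\rho=\cosh(w(\eta')-w(\eta))^{-m}$, and $w'=\frac12\tanh w\ge\frac14$ on $[\log m-1,\infty)$. Hence $|w(\eta')-w(\eta)|\ge\sigma(\Delta)/4$, and we conclude as in the gamma case.
\end{proof}

\subsection{Proofs for Section \ref{sc_cons}}\label{sc_pf_main}
For both theorems we prove the stronger statement that, for all $B_0\in\cB$,
\begin{equation}\label{eq_star}
\E_{B_0}\Big[\Big(\int e^{4\alpha N\cD(B,B_0)/K}\,\pi_{n,\alpha}(\dd B)\Big)^{1/4}\Big]\le e^{N\varepsilon_n(B_0)} .
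\end{equation}
The risk bounds follow from it by Jensen's inequality. Again by Jensen's inequality, it suffices to prove, for some $c_1\in(0,1]$ and $C_1\ge1$, that
\begin{equation}\label{eq_star2}
\E_{B_0}\Big[\Big(\int e^{c_1\alpha N\cD(B,B_0)/2}\,\pi_{n,\alpha}(\dd B)\Big)^{1/4}\Big]\le e^{C_1N\varepsilon_n(B_0)} .
\end{equation}
Then \eqref{eq_star} holds with $K=8C_1/c_1$.

Both proofs use the statistic
\[
G^{(1)}_B=\sup_{B'\in\cB}\Big(\frac{L_{B'}}{L_B}\Big)^{1/4}
\exp\Big\{\frac{\sR(B,B')}4+9\Lambda_1(d(B))-9\Lambda_1(d(B'))\Big\}.
\]
The choice $B'=B$ shows that $G^{(1)}_B\ge1$. Moreover,
\begin{equation}\label{eq_G1}
G^{(1)}_BG^{(1)}_{B'}\ge e^{\sR(B,B')/2},\qquad \E_BG^{(1)}_B\le e^{9\Lambda_1(d(B))}.
\end{equation}
For the first inequality, evaluate each supremum at the other matrix, so that the antisymmetric terms cancel. For the second, split the supremum according to the value $d_s$ of $d(B')$, apply \eqref{eq_lr2}, and use $\sum_se^{-\Lambda_1(d_s)}\le\sum_se^{-2s}\le1$.

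\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
Take the antisymmetric statistic $T$ and the constants $\lambda\le1$ and $C_\kappa$ from Lemma \ref{lem_test}. Put $\Gamma(B)=(C_\kappa+1)d(B)$ and
\[
G^{(2)}_B=\sup_{B'\in\cB}\exp\Big\{\lambda T(B,B')+\frac\lambda4\sH(B,B')+\Gamma(B)-\Gamma(B')\Big\}.
\]
The argument for \eqref{eq_G1}, with Lemma \ref{lem_test} in place of \eqref{eq_lr2}, gives $G^{(2)}_B\ge1$, $G^{(2)}_BG^{(2)}_{B'}\ge e^{\lambda\sH/2}$ and $\E_BG^{(2)}_B\le e^{\Gamma(B)}$.

To pass from the Hellinger to the R\'enyi loss, let $G^{(3)}_B=\max(1,e^{-18N}G^{(1)}_B)$. Since $\Lambda_1(d(B))\le2N$, \eqref{eq_G1} gives $\E_BG^{(3)}_B\le2$ and $G^{(3)}_BG^{(3)}_{B'}\ge\exp\{(\sR-72N)_+/2\}$. Set
\[
G_B=\big(G^{(2)}_BG^{(3)}_B\big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\E_BG_B\le(2e^{\Gamma(B)})^{1/2}\le e^{\Gamma(B)}$.

If $\sH\le N/2$, then \eqref{eq_joint} gives $ND_{1/2}(P_B,P_{B'})\le4\sH$. Otherwise it gives
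\[
ND_{1/2}(P_B,P_{B'})\le2\sR\le288\,\sH+2(\sR-72N)_+ .
\]
In both cases $G_BG_{B'}\ge\exp\{c_1ND_{1/2}(P_B,P_{B'})\}$ with $c_1=\lambda/1152$. Lemma \ref{lem_prior} with $\sL=c_1ND_{1/2}$ now gives \eqref{eq_star2} with $C_1=C_\kappa+9$, because $N\varepsilon_n(B_0)=d^*+(1-\alpha)\Lambda_\alpha(d^*)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_any}]
By \eqref{eq_G1}, Lemma \ref{lem_prior} applies with $G_B=G^{(1)}_B$, $\Gamma(B)=9\Lambda_1(d(B))$ and $\sL=\sR/2=N\bar D_{1/2}/4$. The bound it gives is at most $\sqrt3\,e^{9\Lambda_\alpha(d^*)}\le e^{10\Lambda_\alpha(d^*)}$. This is \eqref{eq_star2} with $c_1=1/4$ and $C_1=10$, so $K=320$.
\end{proof}

\subsection{Proofs for Sections \ref{sc_mis} and \ref{sc_conc}}

\begin{proof}[\bf Proof of Corollary \ref{cor_mis}]
Fix $\bar B$ and let $Z=(\alpha N/K)\int\cD(B,\bar B)\,\pi_{n,\alpha}(\dd B)$. By \eqref{eq_star} and Jensen's inequality, $\log\E_{\bar B}e^Z\le N\varepsilon_n(\bar B)$. The Donsker--Varadhan inequality gives $\E_QZ\le KL(Q,\PP_{\bar B})+N\varepsilon_n(\bar B)$. Since $\PP_{\bar B}$ is a product measure,
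\[
H^2(P_Q,P_{\bar B})\le KL(P_Q,P_{\bar B})\le KL(Q,\PP_{\bar B})/N .
\]
Conclude with $H^2(P_B,P_Q)\le2\cD(B,\bar B)+2H^2(P_{\bar B},P_Q)$ and $K\ge1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_conc}]
By \eqref{eq_star} and Markov's inequality, with probability at least $1-e^{-t}$,
\[
\int e^{4\alpha N\cD(B,B_0)/K}\,\pi_{n,\alpha}(\dd B)\le e^{4N\varepsilon_n(B_0)+4t}.
\]
On this event, apply Jensen's and Markov's inequalities under $\pi_{n,\alpha}$.
\end{proof}

\subsection{Proof for Section \ref{sc_lower}}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}]
We bound the risk for the loss $\sH=NH^2/2$. Constants may depend on the family and on $g$.

(a) Let $X$ be the $k\times k$ identity matrix padded with zeros. A matrix $B$ supported on the upper left $k\times r$ block, or on the first $r$ rows, has rank at most $r$. So $r\max(k,q)\ge d_r/2$ cells of $XB$ can be given independent uniform values in $\{0,1\}$. Each of these values affects only one response, and the laws $p_{g(0)}$ and $p_{g(1)}$ are distinct and equivalent. Hence each cell adds a positive constant to the Bayes risk.

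(b) Let $\theta_\pm=g(\pm\infty)$. We start with an auxiliary problem. There are $M$ disjoint groups, each of $m\ge2$ ordered cells. In each group the natural parameter is $\theta_+$ on an unknown interval and $\theta_-$ elsewhere. Outside the groups it is known. We claim that the minimax risk is at least $cM\log m$.

In each group, independently, choose the interval uniformly among $\lfloor m/w\rfloor$ disjoint intervals of length $w$. Responses outside a group carry no information on its interval. Two choices are at Kullback--Leibler divergence $wK_0$, where $K_0=KL(p_{\theta_+},p_{\theta_-})+KL(p_{\theta_-},p_{\theta_+})$. For $m$ above a constant $m_0$, take $w=\lfloor\log m/(8K_0)\rfloor$. By Fano's inequality, any guess of the interval is wrong with probability at least $1/2$. For $m\le m_0$ take $w=1$. The error probability is then bounded below because the finitely many laws involved are equivalent. Finally, $\sqrt{\sH}$ is a metric, and two choices are at squared distance $2w\{1-\rho(\theta_-,\theta_+)\}$. So the choice nearest to an estimate is wrong only if the loss on the group is at least a quarter of this. Summing over the groups proves the claim.

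Next let $3\le v\le n'$ be integers. Form $\lfloor(v-1)/2\rfloor\ge v/4$ groups of consecutive integers in $\{1,\dots,n'\}$, of common size $m\ge\max(2,n'/v)$. Given an integer interval $[a_j,b_j]$ in each group, the polynomial
\[
-\prod_j(x-a_j+\tfrac12)(x-b_j-\tfrac12)
\]
has degree less than $v$. It is positive on the integers of these intervals and negative on all other integers. Suppose that such polynomials form rows or columns of $XB$, and that the other entries vanish. As $t\to\infty$, the law of each response under $tB$ converges in Hellinger distance to its law in the auxiliary problem. There are finitely many configurations and the loss is bounded, so the claim carries over. We use it in three ways.
\begin{itemize}
\item Let $X_{lj}=l^{j-1}$ for $j\le k$, with the other columns zero, and let $B$ be supported on its first $r$ rows. Each column of $XB$ is an arbitrary polynomial of degree less than $r$. The risk is at least $c\,qr\log(en/r)$.
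\item With the same $X$, let $B$ be supported on its first $r$ columns. These columns of $XB$ are arbitrary polynomials of degree less than $k$. The risk is at least $c\,rk\log(en/k)$.
\item With $X$ as in (a), let each of the first $k$ rows of $B$ be a polynomial of degree less than $r$ in the column index, and let the other rows vanish. The risk is at least $c\,kr\log(eq/r)$.
\end{itemize}
In all three cases $\rank X=k$ and $\rank B\le r$. If $q\ge k$, then $d_r\le2rq$ and $N/d_r\le n/r$, and the first bound suffices. If $k>q$, then $d_r\le2rk$ and $N/d_r\le(n/k)(q/r)$, and the larger of the last two suffices.
\end{proof}

\subsection{Lemmas}\label{sc_lemmas}
The rank constraint is used only through the following observation. Let the columns of $X_0\in\R^{n\times k}$ span the column space of $X$. If $B\in\cB_s$, then $XB=X_0A_1A_2^\top$ with $A_1\in\R^{k\times s}$ and $A_2\in\R^{q\times s}$. So on $\cB_s$ the entries of $XB$ are polynomials of degree at most $2$ in $d_s$ real variables.

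We also use Warren's theorem \cite{warren}, in the form that allows zeros \cite{gj}:
\begin{quote}
(W) If $M\ge d$, then $M$ polynomials of degree at most $2$ on $\R^d$ take at most $(16eM/d)^d$ sign vectors in $\{-1,0,1\}^M$.
\end{quote}

\begin{lemma}\label{lem_lr}
For every $B\in\cB$, every $s$ and every $\alpha\in(0,1]$,
\begin{align}
\E_B\sup_{B'\in\cB_s}(L_{B'}/L_B)^{1-\alpha/2}&\le e^{8\Lambda_\alpha(d_s)},\label{eq_lr1}\\
\E_B\sup_{B'\in\cB_s}(L_{B'}/L_B)^{1/4}e^{\sR(B,B')/4}&\le e^{8\Lambda_1(d_s)}.\label{eq_lr2}
\end{align}
\end{lemma}

\begin{proof}
Write $d=d_s$.

\emph{Step 1: products.} Let $W_1,\dots,W_N$ be independent, nonnegative, smooth random functions on $\Theta$. Suppose that $\E W_i(\theta)\le1$ for all $\theta$, and that $\E\int_\Theta|W_i'|\le A$ with $A\ge1$. We show that
\begin{equation}\label{eq_boxes}
\E\sup_{B'\in\cB_s}\prod_iW_i(\theta_i(B'))\le(16A)^d(2eN/d)^{2d}.
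\end{equation}
For each $i$, cut $\Theta$ into $\lceil AN/d\rceil$ intervals, on each of which $\E\int|W_i'|\le d/N$. On such an interval $\E\sup W_i\le1+d/N$. By independence, the expected supremum of $\prod_iW_i$ over a box formed from these intervals is at most $e^d$. There are at most $AN^2/d$ cut points in all. Since $g$ is increasing and continuous, the position of $\theta_i(B')$ relative to a cut point is determined by the sign of $(XB')_i$ minus a constant. As $d\le2N$, we may apply (W) with some $M\le4AN^2/d$. So at most $(64eAN^2/d^2)^d$ boxes are met, which gives \eqref{eq_boxes}.

\emph{Step 2: one response.} Let $Y\sim p_{\theta_0}$, $\ell(\theta)=\log(p_\theta/p_{\theta_0})(Y)$ and $\ell^*=\sup_\Theta\ell$. The function $\ell$ is concave and vanishes at $\theta_0$. For $\theta>\theta_0$ the events $\{\ell(\theta)>t\}$ are nested half-lines in $Y$, each of probability at most $e^{-t}$. The same is true for $\theta<\theta_0$. Hence $\PP(\ell^*>t)\le2e^{-t}$, and
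\[
\E e^{\gamma\ell^*}\le\frac{1+\gamma}{1-\gamma},\qquad0<\gamma<1.
\]
With $\gamma=1-\alpha/2$, the function $W=e^{\gamma\ell}$ is unimodal, so $\E\int|W'|\le2\E e^{\gamma\ell^*}\le8/\alpha$. Also $\E W(\theta)\le1$. Now \eqref{eq_boxes} gives \eqref{eq_lr1}.

\emph{Step 3: the weighted ratio.} Let $w=e^{\ell/4}$, $z=\rho(\theta_0,\cdot)^{-1/4}$ and $W=wz$. Since $\E w^2=z^{-4}$, we have $\E w\le z^{-2}$ and $\E W\le1$. Consider $\theta\ge\theta_0$. There $z$ is nondecreasing, because $b$ is convex, and $z(\theta_0)=1$. Let $\mathcal V(\theta)=\int_\theta^{\sup\Theta}|w'|$. If $\ell(\theta)<0$, then $w$ decreases beyond $\theta$, so $\mathcal V(\theta)\le w(\theta)$. In any case $\mathcal V(\theta)\le2e^{\ell^*/4}$. Since $\PP(\ell(\theta)\ge0)\le z^{-4}$ and $\E e^{\ell^*/2}\le3$, the Cauchy--Schwarz inequality gives $\E\mathcal V\le(1+2\sqrt3)z^{-2}\le5z^{-2}$. By Fubini's theorem, with all integrals over $\theta\ge\theta_0$,
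\[
\E\int|W'|\le\E\mathcal V(\theta_0)+\int z'\,(\E\mathcal V+\E w)\le5+6\int z'z^{-2}\le11 .
\]
The side $\theta\le\theta_0$ is the same. So \eqref{eq_boxes} holds with $A=22$. As $16\cdot22\le e^6$, this gives \eqref{eq_lr2}.
\end{proof}

\begin{lemma}\label{lem_prior}
Let $\alpha\in(0,1]$. Suppose that statistics $G_B\ge1$ and deterministic functions $\sL$ and $\Gamma$ satisfy
\[
G_BG_{B'}\ge e^{\sL(B,B')},\qquad\E_BG_B\le e^{\Gamma(B)}<\infty\qquad\text{for all }B,B'\in\cB.
\]
Then a measure $\mu$ satisfying \eqref{eq_ekeland} exists. For the prior \eqref{eq_prior} and every $B_0\in\cB$,
\[
\E_{B_0}\Big[\Big(\int e^{\alpha\sL(B,B_0)/2}\,\pi_{n,\alpha}(\dd B)\Big)^{1/4}\Big]
\le\sqrt3\exp\Big\{\frac{3\alpha}8\Gamma(B_0)+9(1-\alpha)\Lambda_\alpha(d^*)\Big\}.
\]
\end{lemma}

\begin{proof}
Put $\beta=\alpha/2$ and $\gamma=1-\beta\ge1/2$. Integrals without a measure are with respect to $\nu^{\otimes N}$. By \eqref{eq_lr1},
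\[
\E_B(\bar L/L_B)^\gamma\le\sum_se^{(8-18\gamma)\Lambda_\alpha(d_s)}\le\sum_se^{-2s}\le1 .
\]
In particular $\bar L$ is finite almost everywhere. Since $1-\alpha\le\gamma^2$, H\"older's and Jensen's inequalities give
\[
\int v_B\le\int u_B=e^{-\beta\Gamma(B)}\,\E_B\big[G_B^\beta(\bar L/L_B)^{1-\alpha}\big]
\le\big\{\E_B(\bar L/L_B)^{(1-\alpha)/\gamma}\big\}^\gamma\le1 .
\]
So $0<V_\mu\le U_\mu<\infty$ almost everywhere, and $0\le\mathcal A\le1$.

The countably supported probability measures form a closed subset of $\ell^1(\cB)$, hence a complete metric space. We have $\int(\sqrt{U_\mu}-\sqrt{U_{\mu'}})^2\le\int|U_\mu-U_{\mu'}|\le\|\mu-\mu'\|_1$, and likewise for $V$. So $\mathcal A$ is continuous. Ekeland's principle \cite{ekeland} states that, for a bounded continuous function $f$ on a complete metric space and any $\delta>0$, there is a point $x$ with $f(x')\le f(x)+\delta\,{\rm dist}(x,x')$ for all $x'$. This gives \eqref{eq_ekeland}.

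Fix any $B_0\in\cB$ and $t>0$. Apply \eqref{eq_ekeland} to $\mu'=(\mu+t\delta_{B_0})/(1+t)$, for which $\|\mu'-\mu\|_1\le2t/(1+t)$:
\[
\int\sqrt{U_\mu(V_\mu+tv_{B_0})}\le(1+t)\mathcal A(\mu')\le(1+t)\mathcal A(\mu)+\frac t2\le\mathcal A(\mu)+\frac{3t}2 .
\]
Subtract $\mathcal A(\mu)$, divide by $t$ and let $t\to0$. By Fatou's lemma,
\[
\int v_{B_0}\sqrt{U_\mu/V_\mu}\le3 .
\]
Because $0<V_\mu<\infty$, the fractional posterior is defined almost everywhere. The factor $\bar L^{1-\alpha}$ cancels in the ratio, so $U_\mu/V_\mu=\int G_B^\beta\,\pi_{n,\alpha}(\dd B)$. By the definition of $\bar L$,
\[
v_{B_0}\ge L_{B_0}\exp\{-\beta\Gamma(B_0)-18(1-\alpha)\Lambda_\alpha(d^*)\}.
\]
Therefore
\[
\E_{B_0}\Big[\Big(\int G_B^\beta\,\pi_{n,\alpha}(\dd B)\Big)^{1/2}\Big]
\le3\exp\{\beta\Gamma(B_0)+18(1-\alpha)\Lambda_\alpha(d^*)\}.
\]
Finally, $e^{\beta\sL(B,B_0)}\le G_{B_0}^\beta G_B^\beta$ and $\E_{B_0}G_{B_0}^{\beta/2}\le e^{\beta\Gamma(B_0)/2}$. The Cauchy--Schwarz inequality gives the result.
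\end{proof}

The next lemma is where the logarithm is saved. Its bound does not involve $N$, although the polynomials may be arbitrarily large on the set considered.

\begin{lemma}\label{lem_entropy}
Let $f_1,\dots,f_N$ be polynomials of degree at most $2$ on $\R^d$, and let $\mathbf s(z)=(\sigma(f_i(z)))_{i\le N}$. For $t\ge d$ and $0<\delta\le1$, the set $\{\mathbf s(z):\|\mathbf s(z)\|_2^2\le t\}$ contains a Euclidean $\delta\sqrt t$-net whose cardinality is at most $\exp\{Cd\log(et/(\delta d))\}$.
\end{lemma}

\begin{proof}
Let $\mathbf s(z_1),\dots,\mathbf s(z_M)$ be points of the set at mutual distances greater than $\delta\sqrt t$. It suffices to bound $M$. Put $\tau_i(z)=\arctan f_i(z)$. For an integer $m\ge1$ chosen below, define the unit vector
\[
\mathbf v(z)=\bigotimes_{i=1}^N\big(\cos\tau_i(z),\,\sin\tau_i(z)\big)^{\otimes m}.
\]

\emph{The vectors $\mathbf v(z_j)$ are nearly orthogonal.} For $\tau,\tau'\in(-\pi/2,\pi/2)$,
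\[
|\sigma(\tan\tau)-\sigma(\tan\tau')|\le2\big||\tau|-|\tau'|\big|\le4\sin\big||\tau|-|\tau'|\big|\le4|\sin(\tau-\tau')|.
\]
Since $|\cos x|\le\exp(-\frac12\sin^2x)$, we get for $j\ne l$
\[
|\langle\mathbf v(z_j),\mathbf v(z_l)\rangle|=\prod_i|\cos(\tau_i(z_j)-\tau_i(z_l))|^m\le e^{-m\delta^2t/32}=:\epsilon .
\]

\emph{They have large projections on one subspace of small dimension.} The coordinates of $\mathbf v(z)$ are indexed by the subsets $S$ of $\{1,\dots,N\}\times\{1,\dots,m\}$, and
\[
\mathbf v_S(z)=a(z)\prod_{(i,l)\in S}f_i(z),\qquad a(z)=\prod_i\cos^m\tau_i(z).
\]
The numbers $\mathbf v_S(z)^2$ are the law of a random set that contains each $(i,l)$ independently, with probability $\sin^2\tau_i(z)\le\sigma(f_i(z))^2$. For $z=z_j$ its expected size is at most $mt$. Let $\mathbf v^\circ(z)$ be $\mathbf v(z)$ with the coordinates $|S|>2mt$ set to zero. By Markov's inequality, $\|\mathbf v^\circ(z_j)\|^2\ge1/2$. Now $\mathbf v^\circ/a$ is a vector-valued polynomial in $z$ of degree at most $4mt$. Its values lie in the span of its coefficient vectors, which has dimension at most
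\[
\binom{d+\lfloor4mt\rfloor}{d}\le(5emt/d)^d=:D .
\]
Let $\Pi$ be the orthogonal projection on this span. Since $\langle\mathbf v,\mathbf v^\circ\rangle=\|\mathbf v^\circ\|^2$, we have $\|\Pi\mathbf v(z_j)\|^2\ge1/2$.

\emph{Conclusion.} The Gram matrix of the $\mathbf v(z_j)$ has operator norm at most $1+M\epsilon$. Hence
\[
\frac M2\le{\rm tr}\Big(\Pi\sum_j\mathbf v(z_j)\mathbf v(z_j)^\top\Big)\le D(1+M\epsilon).
\]
Take $m=\lceil C_0\delta^{-4}\rceil$ and put $x=mt/d\ge m$. For a large absolute $C_0$ we have $x\delta^2\ge\sqrt{C_0x}\ge32\log(20ex)$. This gives $D\epsilon\le1/4$, and so $M\le4D$.
\end{proof}

\begin{lemma}\label{lem_rad}
Let $f_1,\dots,f_N$ be polynomials of degree at most $2$ on $\R^d$, let $Z\subset\R^d$, and let $\omega_i\ge0$. Let $\phi_i$ be a function on an interval containing $0$ and $f_i(Z)$. Suppose that $\phi_i(0)=0$ and that, for each $x$, the total variation of $\phi_i$ between $0$ and $x$ is at most $\sigma(\omega_ix)$. Put $S(z)=\sum_i\sigma(\omega_if_i(z))^2$, and let $\xi_i$ be independent uniform signs. For each $c_0\in(0,1]$ there are $\lambda_0\in(0,1]$ and $C'$, depending only on $c_0$, such that
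\[
\E\sup_{z\in Z}\exp\Big[\lambda_0\Big\{\sum_i\xi_i\phi_i(f_i(z))-c_0S(z)\Big\}\Big]\le e^{C'd}.
\]
\end{lemma}

\begin{proof}
For $t\ge d$ let $\mathcal F_t=\{(\phi_i(f_i(z)))_i:z\in Z,\ S(z)\le t\}$. This set lies in the ball of radius $\sqrt t$. We ignore the values of $t$ for which it is empty. Put $R_t=\sup_{x\in\mathcal F_t}\langle\xi,x\rangle$. We first show that
\begin{equation}\label{eq_dudley}
\E R_t\le C\sqrt{td\log(et/d)} .
\end{equation}
By the Jordan decomposition, $\phi_i$ is the difference of two nondecreasing functions, each bounded in absolute value by $\sigma(\omega_ix)$. At the cost of a factor $2$ in \eqref{eq_dudley}, we may assume that $\phi_i$ is itself such a function.

Take the net of Lemma \ref{lem_entropy} for the polynomials $\omega_if_i$. Let $S(z)\le t$, and let $\bar s$ be a net point within $\delta\sqrt t$ of $(\sigma(\omega_if_i(z)))_i$. Clipping each $\phi_i(f_i(z))$ to $[-\bar s_i,\bar s_i]$ moves the vector by at most $\delta\sqrt t$.

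Fix $\bar s$ and view the clipped vectors, for $z\in Z$, as functions of $i$. They have envelope $\bar s$, with $\|\bar s\|_2\le\sqrt t$. By monotonicity, whether a point $(i,x)$ lies below the graph is determined by the sign of $f_i(z)$ minus a constant. By (W), the subgraphs pick out at most $(144e)^d<2^{9d}$ subsets of any $9d$ points. So the class is VC-subgraph of index at most $9d$. By \cite[Theorem 2.6.7]{vw}, a class of index $V$ is covered in $L_2$ by $(C/\delta)^{CV}$ balls whose radius is $\delta$ times the norm of the envelope. Combining the two covers, $\mathcal F_t$ is covered by $\exp\{Cd\log(et/(\delta d))\}$ balls of radius $2\delta\sqrt t$. Dudley's entropy integral gives \eqref{eq_dudley}.

Return to general $\phi_i$. The variable $R_t$ is a convex, $\sqrt t$-Lipschitz function of the signs. By the concentration inequality for such functions \cite[Chapters 6 and 7]{blm}, $\log\E e^{\lambda_0R_t}\le\lambda_0\E R_t+C\lambda_0^2t$, where we may take $C\ge1$. Let $t_j=2^jd$. If $j\ge0$ is the least index with $S(z)\le t_j$, then $S(z)\ge t_j/2-d$. So the expectation in the lemma is at most
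\[
\sum_{j\ge0}\exp\Big[\lambda_0d\Big\{C\sqrt{2^j(1+j)}+C\lambda_02^j-c_02^{j-1}+1\Big\}\Big].
\]
Take $\lambda_0=c_0/(8C)$. The braces are then at most $C''-c_02^j/4$, where $C''$ depends only on $c_0$. The sum is therefore at most $e^{C'd}$.
\end{proof}

\begin{lemma}\label{lem_test}
Let $\psi(x)=\tanh(x/4)$ and
\[
T(B,B')=\sum_i\psi\Big(\log\frac{p_{\theta_i(B')}}{p_{\theta_i(B)}}(Y_i)\Big)=-T(B',B).
\]
Under Assumption \ref{as_link} there are $\lambda\in(0,1]$ and $C_\kappa>0$, depending only on $\kappa$, such that for every $B\in\cB$ and every $s$,
\[
\E_B\sup_{B'\in\cB_s}\exp\big[\lambda\{T(B,B')+\sH(B,B')/4\}\big]\le e^{C_\kappa d_s}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: symmetrization.} Let $\tilde Y$ be an independent copy of $Y$. Let $\ell_i$ and $\tilde\ell_i$ be the values of $\log(p_{\theta_i(B')}/p_{\theta_i(B)})$ at $Y_i$ and at $\tilde Y_i$. With $x=e^{\ell/2}$ we have $\psi(\ell)=(x-1)/(x+1)$, and so
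\[
x-1-2\psi(\ell)=\frac{(x-1)^2}{x+1}\ge\psi(\ell)^2 .
\]
Since $\E e^{\tilde\ell_i/2}=\rho_i$, it follows that $\E\{\psi(\tilde\ell_i)+\psi(\tilde\ell_i)^2/2\}\le-(1-\rho_i)/2$. Put $F=\psi+\psi^2/4$ and $Q_i=\psi(\ell_i)^2+\psi(\tilde\ell_i)^2+1-\rho_i$. Then
\[
\psi(\ell_i)+\frac{1-\rho_i}4\le\E\Big[F(\ell_i)-F(\tilde\ell_i)-\frac{Q_i}4\,\Big|\,Y\Big].
\]
Exchanging $Y_i$ and $\tilde Y_i$ changes the sign of $F(\ell_i)-F(\tilde\ell_i)$ and leaves $Q_i$ unchanged. By Jensen's inequality, the expectation in the lemma is at most
\begin{equation}\label{eq_sym}
\E\sup_{B'\in\cB_s}\exp\Big[\lambda\sum_i\Big\{\xi_i\big(F(\ell_i)-F(\tilde\ell_i)\big)-\frac{Q_i}4\Big\}\Big],
\end{equation}
where the $\xi_i$ are independent uniform signs. From now on we condition on $Y$ and $\tilde Y$.

\emph{Step 2: the negative term.} The cumulant function cancels in the difference
\[
\zeta_i=\ell_i-\tilde\ell_i=(Y_i-\tilde Y_i)\{\theta_i(B')-\theta_i(B)\}.
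\]
Let $\omega_i$ be given by Assumption \ref{as_link} for $((XB)_i,Y_i,\tilde Y_i)$, and let $\Delta_i=(XB')_i-(XB)_i$. One of $|\ell_i|$ and $|\tilde\ell_i|$ is at least $|\zeta_i|/2$, and $\tanh(|\zeta_i|/8)\ge\sigma(\zeta_i)/9$. Hence
\begin{equation}\label{eq_offset}
Q_i\ge\frac{\sigma(\zeta_i)^2+1-\rho_i}{81}\ge\frac{\sigma(\omega_i\Delta_i)^2}{162\kappa^2}.
\end{equation}

\emph{Step 3: the variation of the signed term.} Fix a cell and drop its index. Regard $\ell$, $\tilde\ell$, $\zeta$ and $\chi=F(\ell)-F(\tilde\ell)$ as functions of $\theta=\theta_i(B')$. They all vanish at $\theta_0=\theta_i(B)$. We claim that the variation of $\chi$ between $\theta_0$ and any $\theta_1$ is at most $C_2\sigma(\zeta(\theta_1))$, for an absolute constant $C_2\ge1$.

The function $F$ is increasing and its range has length $2$, while $\ell$ and $\tilde\ell$ are concave. So the variation is always at most $8$, which settles the case $|\zeta(\theta_1)|\ge1$. Suppose that $|\zeta(\theta_1)|<1$. We have $|F'(x)|+|F''(x)|\le Ce^{-|x|/2}$ and
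\[
\chi'=\ell'\{F'(\ell)-F'(\ell-\zeta)\}+\zeta'F'(\tilde\ell).
\]
As $\zeta$ is affine, between $\theta_0$ and $\theta_1$ this gives
\[
|\chi'|\le C|\zeta(\theta_1)|\,|\ell'|e^{-|\ell|/2}+C|\zeta'| .
\]
Since $\ell$ has at most two monotone pieces, $\int|\ell'|e^{-|\ell|/2}\le8$. Also $\int|\zeta'|=|\zeta(\theta_1)|$. The claim follows.

\emph{Step 4: conclusion.} Define $\phi_i(x)=\chi_i\big(g((XB)_i+x)\big)/(C_2\kappa)$ on $J-(XB)_i$. By Step 3, the monotonicity of $g$ and the left inequality of Assumption \ref{as_link}, its variation between $0$ and $x$ is at most $\sigma(\omega_ix)$. By \eqref{eq_offset}, the sum in \eqref{eq_sym} is at most
\[
C_2\kappa\Big\{\sum_i\xi_i\phi_i(\Delta_i)-c_0\sum_i\sigma(\omega_i\Delta_i)^2\Big\},\qquad c_0=\frac1{648\,C_2\kappa^3}.
\]
For $B'\in\cB_s$, the $\Delta_i$ are polynomials of degree at most $2$ in $d_s$ variables. Apply Lemma \ref{lem_rad} and take $\lambda=\lambda_0/(C_2\kappa)$. The resulting bound does not depend on $Y$ or $\tilde Y$, so it also bounds \eqref{eq_sym}.
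\end{proof}

\section{Closing Discussion}\label{sc_disc}
The rate $r^*(\rank X+q)/(nq)$ of Gaussian reduced-rank regression is attainable in Hellinger and R\'enyi loss in every exponential family with canonical link. A posterior attains it without knowing the rank, and without bounds on the variance, the design or the signal. For general increasing links the worst-case rate is larger by exactly a factor $\log(2enq/d^*)$, and fractional posteriors of any fixed power attain that rate.

Two questions remain. First, we do not know whether the term $(1-\alpha)\log(2enq/(\alpha d^*))$ in Theorem \ref{thm_main} is necessary. It enters only through the maximized likelihood ratio in \eqref{eq_lr1}. The logarithm in bounds of that type cannot be removed even for logistic regression \cite{cpz}, so a different argument would be needed. Second, our priors come without a sampling algorithm, whereas the spectral Student prior can be used with Langevin methods. It would be useful to find an explicit prior with the same guarantees.

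\end{document}
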